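# Distributed Power Control with QoS Constraints and RF Energy Harvesting: A Short Proof and a Correction of the Equilibrium Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ma, Lin, Li and Vucetic studied a game in which each link of an interference channel minimizes its power under a signal-to-interference-plus-noise ratio (SINR) constraint and an energy harvesting (EH) constraint. Their theorem says that a Nash equilibrium (NE) exists exactly when a certain matrix has spectral radius below one, and that the NE is then unique and is reached by best-response dynamics. We give a short proof that never computes the best response. It establishes the existence criterion for all positive SINR thresholds, and uniqueness and convergence when all thresholds are at least 0 dB. The latter restriction cannot be removed: a two-link example at −10 dB satisfies the spectral condition and has more than one NE. For arbitrary positive thresholds, the same proof gives uniqueness and convergence under a corrected, sufficient spectral condition.

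**Index Terms:** Simultaneous wireless information and power transfer, interference channel, power control, Nash equilibrium, best-response dynamics.

## I. Introduction

A receiver with a power splitter can decode data and harvest energy from the same radio frequency (RF) signal. Interference then acts on the required transmit power in two directions. It raises the power needed for decoding and lowers the power needed for harvesting.

Several earlier works treat power control under such constraints. With SINR constraints alone, the distributed iteration of [2] is linear, and a spectral radius decides its convergence. With EH constraints added, [3] minimized the total power in a multi-antenna interference channel and solved the interference-free case in closed form. For a multi-antenna downlink, [4] showed that EH constraints do not affect feasibility. The game considered here is due to Chen et al. [1], who state that $\rho(\boldsymbol\Omega)<1$ is necessary and sufficient for a unique NE, reached by best-response dynamics. Here $\boldsymbol\Omega$ is the usual normalized interference matrix, defined in (3).

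The only earlier proof we know is the one in [1]. It solves a quadratic for the best response, selects a root, estimates a difference of square roots, and applies Perron–Frobenius theory and the contraction theorem in a weighted norm. One of its estimates silently requires SINR thresholds $\gamma_n\ge1$. Its separate existence argument shows that the constraints can be met jointly, but does not produce an equilibrium.

We replace these calculations with one observation: *the optimal splitting ratio decreases as the interference grows.* The *contributions* are the following. **(1)** We read off from this observation that the slopes of the best response lie between $-1$ and $\gamma_n$. **(2)** We deduce the existence criterion of [1] for all positive thresholds. **(3)** We deduce uniqueness and convergence under the condition of [1] when all $\gamma_n\ge1$, and under a corrected condition otherwise. **(4)** We show that the unrestricted statement in [1] is false. For two or more links, it holds for all values of the other parameters exactly when every $\gamma_n\ge1$.

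The whole proof is in Section III. Its fixed-point steps are classical; in particular, the last one is the P-contraction argument of [5, Sec. 13.1]. Section IV and the appendices are not used in it.

## II. System Model and Game Formulation

This section recalls the model of [1] and rewrites its constraints.

### A. System Model

There are $N$ source-destination pairs. Source $n$ transmits with power $p_n\ge0$, and destination $n$ sends a fraction $\alpha_n\in[0,1)$ of its received power to a harvester of efficiency $\eta\in(0,1)$. The power gain from source $m$ to destination $n$ is $G_{mn}\ge0$, with $G_{nn}>0$. The antenna and baseband noise powers are $\delta_n^2\ge0$ and $\sigma_n^2>0$. For given thresholds $\gamma_n,\mathcal E_n>0$, pair $n$ must satisfy

$$
\frac{(1-\alpha_n)p_nG_{nn}}{(1-\alpha_n)\big(\sum_{m\ne n}p_mG_{mn}+\delta_n^2\big)+\sigma_n^2}\ge\gamma_n, \tag{1}
$$

$$
\eta\alpha_n\Big(\sum_m p_mG_{mn}+\theta\delta_n^2\Big)\ge\mathcal E_n. \tag{2}
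$$

The constant $\theta\in\{0,1\}$ records whether antenna noise is harvested. The model in [1] has $\theta=0$, whereas its best-response formula corresponds to $\theta=1$. All our results hold for both.

Inequalities and absolute values of vectors are componentwise, and $\rho$ denotes the spectral radius. Define three matrices with zero diagonal by

$$
F_{nm}=\frac{G_{mn}}{G_{nn}},\qquad \Omega_{nm}=\gamma_nF_{nm},\qquad \widehat\Omega_{nm}=\max\{1,\gamma_n\}F_{nm}\qquad(m\ne n). \tag{3}
$$

### B. Game Formulation

Given the powers of the others, pair $n$ chooses $(p_n,\alpha_n)$ to minimize $p_n$ subject to (1) and (2). An NE is a profile in which every pair's choice is optimal.

Let $x=(\mathbf F\boldsymbol p)_n$ be the normalized interference at destination $n$; it does not depend on $p_n$. Constraint (2) excludes $\alpha_n=0$. For $0<\alpha_n<1$, the two constraints read

$$
p_n\ge u_n(\alpha_n)+\gamma_nx,\qquad p_n\ge v_n(\alpha_n)-x, \tag{4}
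$$

where

$$
u_n(\alpha)=\frac{\gamma_n}{G_{nn}}\Big(\delta_n^2+\frac{\sigma_n^2}{1-\alpha}\Big),\qquad
v_n(\alpha)=\frac1{G_{nn}}\Big(\frac{\mathcal E_n}{\eta\alpha}-\theta\delta_n^2\Big).
$$

On $(0,1)$, the function $u_n$ is positive and strictly increases to $+\infty$, while $v_n$ strictly decreases from $+\infty$.

## III. Existence and Uniqueness of the NE

We first bound the slopes of the best response and then derive existence and uniqueness. We use three textbook facts:

- The spectral radius of a nonnegative matrix is at most its largest row sum [6].
- If $\rho(\mathbf A)<1$, then $\sum_{k\ge0}\mathbf A^k$ converges [6].
- A continuous map of a nonempty compact convex subset of $\mathbb R^N$ into itself has a fixed point (Brouwer's theorem [5]). This is not needed when all $\gamma_n\ge1$.

### A. The Best Response Strategy

**Proposition 1.** *For each $x\ge0$, pair $n$ has a unique optimal choice $(p_n,\alpha_n)=(b_n(x),a_n(x))$. It is the only choice that makes both constraints tight. The functions $a_n,b_n$ are positive and continuous, and*

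$$
-1<\frac{b_n(x')-b_n(x)}{x'-x}<\gamma_n\qquad(0\le x<x'). \tag{5}
$$

*Proof.* The function $v_n-u_n$ is a continuous decreasing bijection from $(0,1)$ onto $\mathbb R$. So the two bounds in (4) agree at exactly one ratio,

$$
a_n(x)=(v_n-u_n)^{-1}\big((1+\gamma_n)x\big),
$$

which is continuous and strictly decreasing in $x$. A larger ratio raises the first bound, and a smaller ratio raises the second. Hence $a_n(x)$ is the unique optimal ratio, and

$$
b_n(x)-\gamma_nx=u_n(a_n(x)),\qquad b_n(x)+x=v_n(a_n(x)).
$$

The first quantity is positive and strictly decreasing in $x$, and the second is strictly increasing. This gives (5). ∎

Put $\mathcal B_n(\boldsymbol p)=b_n((\mathbf F\boldsymbol p)_n)$. The NEs correspond one-to-one to the fixed points of the continuous map $\mathcal B$. The *best-response dynamics* is the iteration $\boldsymbol p^{k+1}=\mathcal B(\boldsymbol p^k)$, with ratios $\alpha_n^{k+1}=a_n((\mathbf F\boldsymbol p^k)_n)$. By (5), all $\boldsymbol p,\boldsymbol q\ge\mathbf 0$ satisfy

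$$
\mathbf 0<\mathcal B(\boldsymbol p)\le\boldsymbol\Omega\boldsymbol p+\mathcal B(\mathbf 0), \tag{6}
$$

$$
|\mathcal B(\boldsymbol p)-\mathcal B(\boldsymbol q)|\le\widehat{\boldsymbol\Omega}\,|\boldsymbol p-\boldsymbol q|. \tag{7}
$$

### B. Existence of NE

**Proposition 2.** *An NE exists if and only if $\rho(\boldsymbol\Omega)<1$.*

*Proof.* At an NE, (4) gives $\boldsymbol p>\boldsymbol\Omega\boldsymbol p\ge\mathbf 0$. The matrix $[\Omega_{nm}p_m/p_n]$ is similar to $\boldsymbol\Omega$ and has row sums below one, so $\rho(\boldsymbol\Omega)<1$.

Conversely, if $\rho(\boldsymbol\Omega)<1$, then $\boldsymbol w=\sum_{k\ge0}\boldsymbol\Omega^k\mathcal B(\mathbf 0)$ satisfies $\boldsymbol\Omega\boldsymbol w+\mathcal B(\mathbf 0)=\boldsymbol w$. By (6), $\mathcal B$ maps the box $[\mathbf 0,\boldsymbol w]$ into itself, so Brouwer's theorem gives a fixed point. ∎

### C. Uniqueness of NE

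**Proposition 3.** *If $\rho(\widehat{\boldsymbol\Omega})<1$, there is exactly one NE, and the best-response dynamics converges to it from every $\boldsymbol p^0\ge\mathbf 0$.*

*Proof.* By (7), $|\boldsymbol p^{k+1}-\boldsymbol p^k|\le\widehat{\boldsymbol\Omega}^k|\boldsymbol p^1-\boldsymbol p^0|$. These bounds are summable, so the powers converge. By continuity, the limit is a fixed point and the ratios converge as well. Any two fixed points satisfy $|\boldsymbol p-\boldsymbol q|\le\widehat{\boldsymbol\Omega}^k|\boldsymbol p-\boldsymbol q|\to\mathbf 0$. ∎

Since $\widehat{\boldsymbol\Omega}=\boldsymbol\Omega$ when all $\gamma_n\ge1$, we have proved the theorem of [1] in its corrected form.

**Theorem 1.** *For arbitrary positive thresholds, the game has an NE if and only if $\rho(\boldsymbol\Omega)<1$. If this condition holds and all $\gamma_n\ge1$, the NE is unique and the best-response dynamics converges to it from every initial point. For arbitrary positive thresholds, uniqueness and convergence hold whenever $\rho(\widehat{\boldsymbol\Omega})<1$.*

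## IV. Numerical Example and Sharpness

We now show that the restriction in Theorem 1 comes from the game itself. Inequality (23) of [1] uses $|\gamma_n-1+Z_n(\gamma_n+1)|<2\gamma_n$ for $|Z_n|<1$. The expression inside the absolute value ranges over $(-2,2\gamma_n)$, so this step requires $\gamma_n\ge1$. The convergence experiment in [1] uses thresholds of 0 dB and 10 dB, which lie in the valid range.

**Example 1.** Take $\theta=0$ and two identical pairs with

$$
G_{11}=G_{22}=1,\quad G_{12}=G_{21}=2,\quad \gamma_n=\tfrac1{10},\quad \delta_n^2=2,\quad \sigma_n^2=1,\quad \eta=\tfrac45,\quad \mathcal E_n=3.
$$

Then $\rho(\boldsymbol\Omega)=1/5$. At $\boldsymbol p=(1,2)$ and $\boldsymbol\alpha=(3/4,15/16)$, the SINRs are

$$
\frac{1/4}{6/4+1}=\frac1{10},\qquad \frac{2/16}{4/16+1}=\frac1{10},
$$

and the harvested energies are

$$
\tfrac45\cdot\tfrac34\cdot5=3,\qquad \tfrac45\cdot\tfrac{15}{16}\cdot4=3.
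$$

All four constraints are tight, so this profile is an NE by Proposition 1. Exchanging the pairs gives a second NE, with $\boldsymbol p=(2,1)$. Moreover, the dynamics started at $(1,1)$ alternates forever between $(1,1)$ and $(2,2)$.

For $\theta=1$, the same gains, SINR thresholds, antenna noise and powers work with $\sigma_n^2=8/11$, $\mathcal E_n/\eta=63/11$ and $\boldsymbol\alpha=(9/11,21/22)$.

In this example, either pair can free-ride on the energy radiated by the other, as in the public goods games of [7]. The next proposition determines how far the claims of [1] extend. Its second part is analogous to the P-matrix criterion for public goods games in [8].

**Proposition 4.** *Fix $\eta$, $\theta$ and the antenna noise powers.*

*(a) Let $N\ge2$, and fix any SINR thresholds with some $\gamma_n<1$. There are gains and positive values of the $\sigma_n^2,\mathcal E_n$ for which $\rho(\boldsymbol\Omega)<1$ and the best-response dynamics has a cycle of length four.*

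*(b) Fix gains and SINR thresholds with $\rho(\boldsymbol\Omega)<1$. The NE is unique for all positive values of the $\sigma_n^2,\mathcal E_n$ if and only if $\mathbf I-\mathbf D\mathbf F$ is nonsingular for every diagonal $\mathbf D$ with $-1<D_{nn}<\gamma_n$ for all $n$.*

*Proof.* See Appendix B. ∎

By part (a), Theorem 1 covers every threshold vector, with $N\ge2$, for which the full statement of [1] holds regardless of the other parameters.

## V. Conclusion

The optimal splitting ratio is monotone in the interference, and this confines the slopes of the best response to $(-1,\gamma_n)$. The upper bound gives an NE whenever $\rho(\boldsymbol\Omega)<1$. The two bounds together give uniqueness and convergence when $\rho(\widehat{\boldsymbol\Omega})<1$, which is the condition of [1] if all thresholds are at least 0 dB. Below 0 dB, the condition of [1] still characterizes existence, but in general it guarantees neither uniqueness nor convergence.

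## Appendix A: The Closed-Form Best Response

For completeness, we recover the formula of [1] from Proposition 1. Drop the index $n$, and put

$$
S=G_{nn}b(x),\qquad X=G_{nn}x+\delta^2,\qquad W=G_{nn}x+\theta\delta^2,\qquad Y=\mathcal E/\eta.
$$

With $\alpha=a(x)$, the tight constraints are $\alpha(S+W)=Y$ and $(1-\alpha)(S-\gamma X)=\gamma\sigma^2$. Therefore

$$
(S+W-Y)(S-\gamma X-\gamma\sigma^2)=(1-\alpha)(S+W)\cdot\alpha(S-\gamma X)=\gamma\sigma^2Y.
$$

Both factors on the left are positive, so $S$ is the larger root:

$$
S=\frac{Y-W+\gamma X+\gamma\sigma^2+\sqrt{(W-Y+\gamma X+\gamma\sigma^2)^2+4\gamma\sigma^2Y}}2,\qquad \alpha=\frac Y{S+W}.
$$

For $\theta=1$ we have $W=X$, and this is equivalent to formula (7) of [1].

## Appendix B: Proof of Proposition 4

Suppose $\rho(\boldsymbol\Omega)<1$. Call $\boldsymbol p\ge\mathbf 0$ *admissible* if $(\boldsymbol p-\boldsymbol\Omega\boldsymbol p)_n>\gamma_n\delta_n^2/G_{nn}$ for all $n$. The positive vector $\boldsymbol y=\sum_{k\ge0}\boldsymbol\Omega^k\mathbf 1$ satisfies $\boldsymbol y-\boldsymbol\Omega\boldsymbol y=\mathbf 1$. Hence, for any fixed $\boldsymbol z$, the vector $\lambda\boldsymbol y+\boldsymbol z$ is admissible for all large $\lambda$.

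**Claim.** *Fix $n$. Let $\boldsymbol p,\boldsymbol q$ be admissible, with $p_n-q_n=d\,(\mathbf F(\boldsymbol p-\boldsymbol q))_n$ for some $d\in(-1,\gamma_n)$. Then $\sigma_n^2,\mathcal E_n>0$ can be chosen so that $\mathcal B_n(\boldsymbol p)=p_n$ and $\mathcal B_n(\boldsymbol q)=q_n$.*

To prove this, define the positive numbers

$$
r=p_n+(\mathbf F\boldsymbol p)_n+\frac{\theta\delta_n^2}{G_{nn}},\qquad t=p_n-\gamma_n(\mathbf F\boldsymbol p)_n-\frac{\gamma_n\delta_n^2}{G_{nn}},
$$

and define $r',t'$ in the same way from $\boldsymbol q$. With $h=(\mathbf F(\boldsymbol p-\boldsymbol q))_n$, we have $r-r'=(d+1)h$ and $t-t'=(d-\gamma_n)h$. If $h=0$, take $e=r/2$ and $s=t/2$. Otherwise the two differences have opposite signs, so by symmetry we may assume $r<r'$ and $t>t'$. Then take

$$
e=\frac{rr'(t-t')}{r't-rt'},\qquad s=\frac{tt'(r'-r)}{r't-rt'}.
$$

In both cases $e,s>0$ and

$$
\frac er+\frac st=\frac e{r'}+\frac s{t'}=1.
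$$

Set $\mathcal E_n=\eta G_{nn}e$ and $\sigma_n^2=G_{nn}s/\gamma_n$. The ratio $e/r\in(0,1)$ makes both constraints in (4) tight at $\boldsymbol p$, and $e/r'$ does so at $\boldsymbol q$. The claim follows from Proposition 1.

*Part (a).* Say $\gamma_1<1$, and choose $\kappa\in(1,\gamma_1^{-1/2})$. Take all direct gains equal to one, $F_{12}=\kappa$, $F_{21}=\kappa/\gamma_2$, and all other cross gains zero. Then $\rho(\boldsymbol\Omega)=\kappa\sqrt{\gamma_1}<1$, and the pairs $n\ge3$ are decoupled from the first two.

For large $\lambda$, the four vectors

$$
\boldsymbol p^{(ij)}=\lambda\boldsymbol y+(i,j,0,\dots,0)^T,\qquad i,j\in\{0,1\},
$$

are admissible. Apply the claim to pair 1 with $\boldsymbol p^{(10)},\boldsymbol p^{(01)}$ and $d=-1/\kappa$. Apply it to pair 2 with $\boldsymbol p^{(11)},\boldsymbol p^{(00)}$ and $d=\gamma_2/\kappa$. Since $\mathcal B_1$ depends only on $p_2$ and $\mathcal B_2$ only on $p_1$, the dynamics acts on the first two powers by $(i,j)\mapsto(1-j,i)$. This is a cycle of length four.

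*Part (b).* If $\boldsymbol p\ne\boldsymbol q$ are fixed points, then (5) gives $\boldsymbol p-\boldsymbol q=\mathbf D\mathbf F(\boldsymbol p-\boldsymbol q)$ with $\mathbf D$ in the stated range. Here $D_{nn}$ is the secant slope of $b_n$, or zero if $(\mathbf F\boldsymbol p)_n=(\mathbf F\boldsymbol q)_n$. Thus $\mathbf I-\mathbf D\mathbf F$ is singular.

Conversely, suppose $\boldsymbol z=\mathbf D\mathbf F\boldsymbol z$ with $\boldsymbol z\ne\mathbf 0$ and $\mathbf D$ in the stated range. For large $\lambda$, apply the claim to every $n$ with $\boldsymbol p=\lambda\boldsymbol y+\boldsymbol z$ and $\boldsymbol q=\lambda\boldsymbol y$. Both vectors become fixed points. ∎
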